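# Nonlocal HJB Equations with a Heavy-Tailed Fast Variable: The Exact Error of Averaging and Its Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slow-fast control systems with stable noise whose slow drift and running cost are asymptotically homogeneous of degree $q$ in the fast variable. The fast drift is dissipative and asymptotically homogeneous of degree one. The data are bounded in the slow variable, and the cost is bounded below and is bounded for at least one control value. Let $\alpha$ be the index of the fast noise, and put $s=\alpha/q$. For $s<1$, the renormalized Hamilton-Jacobi-Bellman (HJB) equation has a nonlinear nonlocal limit, in which the controller steers the jumps. For $s=1$, a logarithmic renormalization gives a local Hamiltonian. For $1<s<2$, averaging holds, and we identify the first correction, of order $\varepsilon^{s-1}$. This last result requires a slow noise of index greater than one, a $C^2$ fast drift and terminal payoff, and either $\alpha>1$ or an autonomous fast variable.

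## 1. Introduction

We consider the controlled system

$$
\begin{cases}
dX_r=b(X_r,Y_r,v_r)\,dr+d\mathbf L^{\alpha_1}_r, & X_0=x\in\mathbb R^n,\\[2pt]
dY_r=\varepsilon^{-1}c(X_r,Y_r)\,dr+\varepsilon^{-1/\alpha}\,d\mathbf L^{\alpha}_r, & Y_0=y\in\mathbb R^m.
\end{cases}\tag{1.1}
$$

The noises are independent isotropic stable processes with indices $\alpha_1,\alpha\in(0,2)$. The control $v$ takes values in a compact metric space $U$. With time to go $t$ and discount rate $\lambda\ge0$, the value function is

$$
u^\varepsilon(t,x,y)=\sup_v\mathbb E\Big[e^{-\lambda t}g(X_t)-\int_0^te^{-\lambda r}L(X_r,Y_r,v_r)\,dr\Big].
$$

Its HJB equation is

$$
\partial_tu^\varepsilon=\mathcal Au^\varepsilon-\lambda u^\varepsilon+\varepsilon^{-1}\mathcal L^xu^\varepsilon+H(x,y,\nabla_xu^\varepsilon),\qquad u^\varepsilon(0)=g,\tag{1.2}
$$

where

$$
\mathcal A=-(-\Delta_x)^{\alpha_1/2},\qquad \mathcal L^x=-(-\Delta_y)^{\alpha/2}+c(x,y)\cdot\nabla_y,\qquad H(x,y,p)=\max_{v\in U}\,[b\cdot p-L].
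$$

Q. Zhang, Y. Zhang and A. Zhang [14] treat (1.2) for $\alpha_1,\alpha\in(1,2)$. When $b$ and $L$ are bounded in $y$, they obtain the effective Hamiltonian

$$
\bar H(x,p)=\int H(x,y,p)\,\mu^x(dy),\tag{1.3}
$$

where $\mu^x$ is the invariant measure of $\mathcal L^x$. For smooth coefficients in which $v$ and $y$ are decoupled, their argument gives the error bound $\varepsilon^{\theta(1-1/\alpha)}$ for certain $\theta<\alpha$. They leave open the case of indices below one.

The measure $\mu^x$ has heavy tails. For $c=-y$ it is itself $\alpha$-stable, so (1.3) is infinite for the quadratic Hamiltonian $y^2|p|^2/2$. This raises a question that is specific to the stable setting. **How does the tail of $\mu^x$ affect the value function, and what replaces $\bar H$ when (1.3) diverges?**

The closest results on control stay away from this issue. Bardi, Cesaroni and Scotti [3] allow a Lévy-driven fast variable, with coefficients bounded in $y$. Bardi and Kouhkouh [4] allow growth in $y$, for a fast diffusion whose invariant measure has all moments.

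Without control, Sun, Xie and Xie [11] prove the strong order $1-1/\alpha$, and the weak order $1$ for bounded $b$. Zhao, Liu and Wang [16] obtain stable and Gaussian fluctuation limits. The idea that a fast relaxation turns into a jump in the limit appears in Katzenberger [9] and in the Marcus approximations of Thompson, Kuske and Monahan [12]. Q. Zhang [13] derives jump limits from heavy-tailed bursts of activity. We know of no corresponding analysis of (1.2).

The mechanism is the following. Suppose that $b$ and $L$ grow like $|y|^q$. After a jump of $Y$ of size $\varepsilon^{-1/q}$, the slow drift has size $1/\varepsilon$ for a time of order $\varepsilon$. Thus $X$ moves a distance of order one, and the controller steers it during the move. Such jumps occur at rate $\varepsilon^{s-1}$, where

$$
s=\alpha/q .
$$

We encode them in one operator $\mathcal H_s$, defined in (2.3). Under the assumptions of Section 2, we prove the following.

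- For $s<1$, the dynamics take place on the time scale $\varepsilon^{1-s}$ and are generated by $\mathcal H_s$, which is nonlocal and in general nonlinear.
- For $s=1$, the time scale is $1/|\log\varepsilon|$, and $\mathcal H_1$ is a local Hamiltonian.
- For $1<s<2$, under the additional hypothesis $(\mathbf A')$, we have $u^\varepsilon=\bar u+\varepsilon^{s-1}w+o(\varepsilon^{s-1})$. Here $\bar u$ is the averaged value function, and $w$ is driven by $\mathcal H_s[\bar u]$.

For linear growth and $\alpha_1,\alpha\in(1,2)$, the last result gives the sharp order $\varepsilon^{\alpha-1}$ together with its coefficient. It needs no decoupling, and only local Lipschitz regularity of $b$ and $L$.

We use relaxed semilimits and perturbed test functions [1, 8], with a Lyapunov term as in [3]. The main change from these works is that the semilimits are taken at the scale of the large jumps. At that scale they do depend on the fast variable, and a deterministic control problem takes the place of the Liouville property.

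Section 2 states the results. Section 3 treats $s\le1$, and Section 4 treats $1<s<2$. Section 5 lists the limitations, and Appendix A proves a comparison principle.

*Notation.* We write $\langle y\rangle=(1+|y|^2)^{1/2}$ and

$$
D_h\varphi(x)=\tfrac12[\varphi(x+h)+\varphi(x-h)]-\varphi(x).
$$

The Lévy measures are $\nu_1(dh)=C_{n,\alpha_1}|h|^{-n-\alpha_1}dh$ and $\nu(dz)=C_{m,\alpha}|z|^{-m-\alpha}dz$. Thus $\mathcal A\varphi=\int D_h\varphi\,\nu_1(dh)$. We put $P_t=e^{t(\mathcal A-\lambda)}$. Constants $C$ do not depend on $\varepsilon$, but may depend on a fixed time horizon.

## 2. Assumptions and the main results

The following assumptions hold throughout, for some $q,\beta,K>0$.

$(\mathbf A_c)$: The function $c$ is $K$-Lipschitz, $|c(x,0)|\le K$, and

$$
(c(x,y)-c(x,y'))\cdot(y-y')\le-\beta|y-y'|^2 .
$$

$(\mathbf A_q)$: Each $f\in\{b,L\}$ is continuous, is locally Lipschitz in $(x,y)$, and satisfies

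$$
|f|+|\nabla_xf|+\langle y\rangle|\nabla_yf|\le K\langle y\rangle^q .
$$

$(\mathbf A_L)$: We have $L\ge-K$, and $L(\cdot,\cdot,v_0)\le K$ for some $v_0\in U$.

$(\mathbf A_g)$: The function $g=g(x)$ is bounded and continuous.

$(\mathbf A_\infty)$: As $r\to\infty$, locally uniformly in $(x,z,v)$,

$$
r^{-1}c(x,rz)\to c_\infty(z),\qquad r^{-q}(b,L)(x,rz,v)\to(b_\infty,L_\infty)(x,z,v).
$$

The limit $c_\infty$ cannot depend on $x$, because $c$ is globally Lipschitz. Its flow $\Phi_\tau$ is positively homogeneous and satisfies $e^{-K\tau}|z|\le|\Phi_\tau z|\le e^{-\beta\tau}|z|$.

For a measurable $a:[0,\infty)\to U$, consider the *excursion problem*

$$
\dot\xi_\tau=b_\infty(\xi_\tau,\Phi_\tau z,a_\tau),\quad\xi_0=x,\qquad \ell=\int_0^\infty L_\infty(\xi_\tau,\Phi_\tau z,a_\tau)\,d\tau.\tag{2.1}
$$

Let $\mathcal K(x,z)$ be the closure of the set of pairs $(\xi_\infty,\ell)$ obtained in this way. With $H_\infty=\max_v[b_\infty\cdot p-L_\infty]$, define

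$$
S_z\varphi(x)=\sup_{(\xi,\ell)\in\mathcal K(x,z)}[\varphi(\xi)-\ell],\qquad G(x,z,p)=\int_0^\infty H_\infty(x,\Phi_\tau z,p)\,d\tau.\tag{2.2}
$$

Thus $S_z\varphi$ is the value of one optimally steered excursion, and $G$ is its first-order part. Finally, set

$$
\mathcal H_s[\varphi](x)=
\begin{cases}
\displaystyle\int\big[S_z\varphi(x)-\varphi(x)\big]\,\nu(dz), & s<1,\\[8pt]
\displaystyle\frac{C_{m,\alpha}}{\alpha}\int_{\mathbb S^{m-1}}G(x,\omega,\nabla\varphi(x))\,d\omega, & s=1,\\[8pt]
\displaystyle\int\big[S_z\varphi(x)-\varphi(x)-G(x,z,\nabla\varphi(x))\big]\,\nu(dz), & 1<s<2.
\end{cases}\tag{2.3}
$$

For $s\le1$ the equation has to be renormalized. We introduce parameters $\sigma=\sigma_\varepsilon\in[0,1]$ and $\delta=\delta_\varepsilon\in(0,1]$, and consider

$$
\partial_tu^\varepsilon=\sigma(\mathcal Au^\varepsilon-\lambda u^\varepsilon)+\varepsilon^{-1}\mathcal L^xu^\varepsilon+\delta H(x,y,\nabla_xu^\varepsilon),\qquad u^\varepsilon(0)=g.\tag{2.4}
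$$

A *solution* of (1.2) or (2.4) means a viscosity solution, in the sense of Definition 3.1, that satisfies $|u^\varepsilon|\le\|g\|_\infty+Kt$. The value function obeys this bound by $(\mathbf A_L)$, and it is a solution by the usual dynamic programming argument [7]. Our results apply to every solution, and their proofs use only the equation.

**Theorem 2.1.** *Let $\alpha_1,\alpha\in(0,2)$, and let $u^\varepsilon$ solve (2.4) with $\sigma\to\sigma_0$. Suppose that either*

*(i) $s<1$ and $\delta=\varepsilon^{1/s-1}$, or*

*(ii) $s=1$ and $\delta|\log\varepsilon|\to1$.*

*Then $u^\varepsilon(t,x,y)\to u(t,x)$ locally uniformly on $[0,\infty)\times\mathbb R^n\times\mathbb R^m$. The limit is the unique viscosity solution, bounded on bounded time intervals, of*

$$
\partial_tu=\sigma_0(\mathcal Au-\lambda u)+\mathcal H_s[u],\qquad u(0)=g.\tag{2.5}
$$

*Moreover, $u^\varepsilon(t,x,(\varepsilon\delta)^{-1/q}z)\to S_z[u(t)](x)$ locally uniformly in $(t,x,z)$ for $t>0$.*

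If $u^\varepsilon$ solves (1.2), then $u^\varepsilon(\delta t,x,y)$ solves (2.4) with $\sigma=\delta$ and with $\varepsilon/\delta$ in place of $\varepsilon$. This gives a statement about the original equation.

**Corollary 2.2.** *Let $u^\varepsilon$ solve (1.2), and let $u$ solve (2.5) with $\sigma_0=0$. Then, locally uniformly,*

$$
u^\varepsilon(\varepsilon^{1-s}t,x,y)\to u(t,x)\quad\text{if }s<1,\qquad u^\varepsilon(t/|\log\varepsilon|,x,y)\to u(t,x)\quad\text{if }s=1 .
$$

For $1<s<2$ we need more regularity.

$(\mathbf A')$: We have $\alpha_1\in(1,2)$. The functions $g$ and $c$ are $C^2$ with bounded first and second derivatives. Either $\alpha>1$, or $c$ does not depend on $x$.

In this range $\bar H$ is finite and convex in $p$. We write $\bar H'(x,p;p')$ for its one-sided derivative at $p$ in the direction $p'$. Let $\bar u$ be the solution, constructed in Lemma 4.2, of the averaged equation

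$$
\partial_t\bar u=\mathcal A\bar u-\lambda\bar u+\bar H(x,\nabla\bar u),\qquad\bar u(0)=g .
$$

**Theorem 2.3.** *Let $1<s<2$, assume $(\mathbf A')$, and let $u^\varepsilon$ solve (1.2). For every $T$,*

$$
|u^\varepsilon(t,x,y)-\bar u(t,x)|\le C_T\big(\varepsilon^{s-1}+\varepsilon\langle y\rangle^q\big)\qquad\text{for }t<T.\tag{2.6}
$$

*Moreover, $\varepsilon^{1-s}(u^\varepsilon-\bar u)\to w$ locally uniformly on $[0,\infty)\times\mathbb R^n\times\mathbb R^m$. Here $w(t,x)$ is the unique solution, with $w$ and $\nabla w$ continuous and bounded on bounded time intervals, of*

$$
w(t)=\int_0^tP_{t-r}\Big[\bar H'\big(\cdot,\nabla\bar u(r);\nabla w(r)\big)+\mathcal H_s[\bar u(r)]\Big]dr.\tag{2.7}
$$

*As $t\downarrow0$, we have $w(t,x)=t\,\mathcal H_s[g](x)+o(t)$. Hence the order $\varepsilon^{s-1}$ is attained whenever $\mathcal H_s[g]\not\equiv0$.*

**Remark 2.4 (linear growth).** Take $n=m=1$, $c=-y$, $b=vy$, $L=0$ and $U=[-1,1]$. Then $s=\alpha$, and

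$$
S_z\varphi(x)=\max_{|\xi|\le|z|}\varphi(x+\xi),\qquad G=|z||p| .
$$

All three regimes occur as $\alpha$ varies, and $\mathcal H_1[\varphi]=\frac2\pi|\varphi'|$. For $\alpha>1$, we have $\mathcal H_s[g]>0$ at any global minimum point of a nonconstant $g$.

If instead $U=\{1\}$ and $\alpha>1$, then $\mathcal H_s=-(-\Delta)^{\alpha/2}$. So the weak order $1$ of [11] does not extend to the drift $b=y$. Neither does the order greater than one displayed in the statement of [14, Theorem 2.2].

**Remark 2.5 (the quadratic Hamiltonian).** Take $m=1$, $c=-y$, $b=y^2v$, $L=y^2|v|^2/2$ and $U=\{|v|\le\rho\}\subset\mathbb R^n$. Then $H=y^2|p|^2/2$ for $|p|\le\rho$, and $s=\alpha/2<1$. Let

$$
T_\theta\varphi(x)=\sup_\xi\Big[\varphi(x+\xi)-\frac{|\xi|^2}{2\theta}\Big]
$$

be the Hopf-Lax semigroup. For bounded $\rho$-Lipschitz $\varphi$ we have $S_z\varphi=T_{z^2/2}\varphi$, and therefore

$$
\mathcal H_s[\varphi]=2^{-s}C_{1,\alpha}\int_0^\infty(T_\theta\varphi-\varphi)\,\frac{d\theta}{\theta^{1+s}} .
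$$

This is Bochner's formula for a fractional power, applied to a nonlinear semigroup. It replaces the average $\bar H(p)$, which is infinite for $p\ne0$.

## 3. Convergence of the renormalized HJB equations

### 3.1 Viscosity solutions

Put

$$
\kappa=\varepsilon\delta,\qquad\eta=\kappa^s/\varepsilon,\qquad z=\kappa^{1/q}y,\qquad V=\kappa\langle y\rangle^q=(\kappa^{2/q}+|z|^2)^{q/2}.
$$

Then $\eta=1$ in Theorem 2.1(i), $\eta=\delta$ in Theorem 2.1(ii), and $\eta=\varepsilon^{s-1}$ in Theorem 2.3. In all cases $\kappa\to0$ and $\eta\le1$.

We use the same symbol for a function of $y$ and the corresponding function of $z$. With $\mathcal I=-(-\Delta_z)^{\alpha/2}$, equation (2.4) reads

$$
\partial_tu=\sigma(\mathcal Au-\lambda u)+\eta\,\mathcal Iu+\varepsilon^{-1}\big[c^\kappa\cdot\nabla_zu+H^\kappa(x,z,\nabla_xu)\big].\tag{3.1}
$$

Here $c^\kappa(x,z)=\kappa^{1/q}c(x,y)$ and $H^\kappa(x,z,p)=\kappa H(x,y,p)$. They converge locally uniformly to $c_\infty$ and $H_\infty$.

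A *test function* is a $C^1$ function whose spatial gradient is locally Lipschitz in space, locally uniformly in time. Suppose that $B$ is a test function and that $u-B$ has a local maximum. At that point, $\mathcal Au=\int D_hu\,\nu_1(dh)$ and $\mathcal Iu=\int D_\zeta u\,\nu(d\zeta)$ are well defined in $[-\infty,\infty)$.

**Definition 3.1.** An upper semicontinuous $u$, bounded on bounded time intervals, is a *subsolution* of (3.1) if, at every local maximum of $u-B$ with $t>0$,

$$
\partial_tB\le\sigma(\mathcal Au-\lambda u)+\eta\,\mathcal Iu+\varepsilon^{-1}\big[c^\kappa\cdot\nabla_zB+H^\kappa(x,z,\nabla_xB)\big].\tag{3.2}
$$

We use the convention $0\cdot\infty=0$. Supersolutions are defined symmetrically. A function $u$ is a *viscosity solution* if its upper envelope $u^*$ is a subsolution, its lower envelope $u_*$ is a supersolution, and $u^*(0)\le g\le u_*(0)$.

This agrees with the definition in [5], in which small jumps act on $B$: let the splitting radius tend to zero, as in [6, Lemma 3.3]. Our class of test functions gives the same notion as $C^{1,2}$, since each of its members has parabolic semijets with the correct first-order part.

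The same definition applies to (2.5). For $s<1$ we evaluate $\mathcal H_s$ on $u$ itself, which makes sense at touching points by Lemma 3.4. For $s=1$ we evaluate it on the test function. In subsolution arguments, $u^\varepsilon$ always denotes the upper envelope.

**Lemma 3.2.** *Let $\beta_0=\beta q/2$.*

*(a) Let $0<\theta\le2$. If $\Theta\in C^2$ satisfies $|\Theta|\le C\langle y\rangle^\theta$ and $|\nabla^2\Theta|\le C\langle y\rangle^{\theta-2}$, then $|D_e\Theta(y)|\le C\min(|e|^2,|e|^\theta)$.*

*(b) For $j=1,2$ and $|z|,|\zeta|\le1$, we have $|D_\zeta V^j(z)|\le C|\zeta|^{\min(jq,2)}$.*

*(c) For $\theta>0$, we have $c\cdot\nabla\langle y\rangle^\theta\le-\frac{\beta\theta}2\langle y\rangle^\theta+C$. For $\theta<\alpha$, the same bound holds for $\mathcal L^x\langle y\rangle^\theta$. In particular,*

$$
c^\kappa\cdot\nabla_z(MV)+|H^\kappa(x,z,p)|\le CM\kappa\qquad\text{if }M\beta_0\ge K(1+|p|).\tag{3.3}
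$$

*Proof.* For (a), use Taylor's formula if $|e|\le\langle y\rangle/2$, and the bound on $\Theta$ otherwise. Part (b) follows from (a) by scaling if $jq\le2$. If $jq>2$, the Hessian of $V^j$ in $z$ is locally bounded, uniformly in $\kappa$. Part (c) follows from $c\cdot y\le-\beta|y|^2+K|y|$, from (a), and from $|H^\kappa|\le K(1+|p|)V$. ∎

The next lemma is proved in Appendix A.

**Lemma 3.3.** *Let $s\le1$. If $u_1$ is a subsolution and $u_2$ a supersolution of the equation in (2.5), and $u_1(0)\le u_2(0)$, then $u_1\le u_2$.*

### 3.2 The excursion problem

Put $k=k(z)=K|z|^q/(\beta q)$.

**Lemma 3.4.**

*(a) If $(\xi,\ell)\in\mathcal K(x,z)$, then $|\xi-x|\le k$ and $0\le\ell\le k$. Also, $\inf\varphi\le S_z\varphi\le\sup\varphi$.*

*(b) For each $(\xi,\ell)\in\mathcal K(x,z)$ there is $(\xi',\ell')\in\mathcal K(x',z)$ with*

$$
|\xi-\xi'|\le e^k|x-x'|,\qquad|\ell-\ell'|\le ke^k|x-x'| .
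$$

*(c) If $\nabla\varphi$ is bounded and Lipschitz, then*

$$
|S_z\varphi(x)-\varphi(x)-G(x,z,\nabla\varphi(x))|\le C\min(|z|^q,|z|^{2q}).
$$

*(d) If $\varphi$ is bounded and continuous, then $S_z\varphi(x)$ is continuous in $(x,z)$. The operator $S_z$ commutes with bounded monotone limits of continuous functions.*

*Proof.* Along (2.1), the functions $b_\infty$, $L_\infty$ and their Lipschitz constants in $x$ are bounded by $Ke^{-\beta q\tau}|z|^q$. The integral of this bound is $k$. By $(\mathbf A_L)$, we have $L_\infty\ge0$ and $L_\infty(\cdot,\cdot,v_0)=0$. These facts give (a), and Gronwall's inequality gives (b).

For (c), write

$$
\varphi(\xi_\infty)-\ell-\varphi(x)=\int_0^\infty\big[b_\infty(\xi_\tau,\Phi_\tau z,a_\tau)\cdot\nabla\varphi(\xi_\tau)-L_\infty(\xi_\tau,\Phi_\tau z,a_\tau)\big]d\tau .
$$

Replacing $\xi_\tau$ by $x$ changes the integral by at most $C\min(k,k^2)$. After this replacement, the supremum over $a$ is $G$.

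By Gronwall's inequality and dominated convergence, $(\xi_\infty,\ell)$ is continuous in $(x,z)$, uniformly in $a$. This gives the first part of (d). The second part is immediate for increasing limits. For decreasing limits it follows from the compactness of $\mathcal K(x,z)$. ∎

Let $W^+$ and $W^-$ be the upper and lower relaxed semilimits of $u^\varepsilon$ **in the variables $(t,x,z)$**, and put $u^\pm(t,x)=W^\pm(t,x,0)$.

**Lemma 3.5.** *In the setting of either theorem, for $t>0$,*

$$
W^+(t,x,z)\le S_z[u^+(t)](x),\qquad W^-(t,x,z)\ge S_z[u^-(t)](x).
$$

*Proof.* Fix a test function and multiply (3.2) by $\varepsilon$. At maximum points over a fixed neighborhood, $\mathcal Au^\varepsilon$ and $\mathcal Iu^\varepsilon$ are bounded above. The standard stability argument therefore shows that $W^+$ is a subsolution of

$$
-c_\infty(z)\cdot\nabla_zW-H_\infty(x,z,\nabla_xW)=0.\tag{3.4}
$$

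No time derivative occurs in (3.4). By penalizing in time, we see that $W=W^+(t,\cdot,\cdot)$ is a subsolution for each fixed $t>0$.

Let $\psi\ge u^+(t)$ be bounded and continuous, and put $\Sigma(x,z)=S_z\psi(x)$. This is the value function of the deterministic problem (2.1). It is bounded and continuous, it equals $\psi$ at $z=0$, and it solves (3.4) on $\{z\ne0\}$ by dynamic programming [2, Chapter III].

For $\gamma>0$ and $M>K/(\beta q)$, the function

$$
W_\gamma=W-\gamma(\langle x\rangle+M|z|^q)
$$

is a strict subsolution on $\{z\ne0\}$, with margin $\gamma(M\beta q-K)|z|^q$. On this set $c_\infty$, $b_\infty$ and $L_\infty$ are locally Lipschitz. The usual doubling of variables for first-order equations then shows that $W_\gamma-\Sigma$ has no local maximum there.

On the other hand, $W_\gamma-\Sigma$ tends to $-\infty$ at infinity and is negative at $z=0$. Hence $W_\gamma\le\Sigma$. Let $\gamma\to0$, and then let $\psi\downarrow u^+(t)$, using Lemma 3.4(d).

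For $W^-$, add the penalty instead of subtracting it, and let $\psi\uparrow u^-(t)$. ∎

The critical case requires a smooth homogeneous corrector.

**Lemma 3.6.** *Fix $\bar x$, $\bar p$ and $\gamma>0$. There is a positively $q$-homogeneous function $\Gamma$, smooth away from $0$, such that*

$$
|\Gamma(z)-G(\bar x,z,\bar p)|+|c_\infty(z)\cdot\nabla\Gamma(z)+H_\infty(\bar x,z,\bar p)|\le\gamma|z|^q .
$$

*Proof.* The function $G_N(z)=\int_0^NH_\infty(\bar x,\Phi_\tau z,\bar p)\,d\tau$ is $q$-homogeneous and locally Lipschitz away from $0$. Almost everywhere,

$$
c_\infty\cdot\nabla G_N=H_\infty(\bar x,\Phi_Nz,\bar p)-H_\infty(\bar x,z,\bar p).
$$

So for large $N$ it satisfies the required bound almost everywhere, with $\gamma/2$ in place of $\gamma$.

Put $\Gamma(z)=\int G_N(Az)\varrho(A)\,dA$, where $\varrho$ is a smooth probability density on $m\times m$ matrices, supported near the identity. This function is $q$-homogeneous and smooth away from $0$. We have

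$$
|Ac_\infty(z)-c_\infty(Az)|\le C|A-\mathrm{Id}||z|,\qquad|\nabla G_N(z)|\le C_N|z|^{q-1}.
$$

Hence the bound holds for $\Gamma$ when the support of $\varrho$ is small enough. ∎

### 3.3 The convergence result

*Proof of Theorem 2.1.* We show that $u^+$ is a subsolution of (2.5) with $u^+(0)\le g$. The argument for $u^-$ is the same, with the signs of all penalty terms reversed.

**Step 1** (touching points). Let $u^+-\varphi$ have a strict local maximum, equal to $0$, at $(\bar t,\bar x)$ with $\bar t>0$. Put $\bar p=\nabla\varphi(\bar t,\bar x)$. By Lemmas 3.4 and 3.5, near $(\bar t,\bar x,0)$,

$$
W^+(t,x,z)\le S_z[\varphi(t)](x)\le\varphi(t,x)+G(x,z,\nabla\varphi(t,x))+C|z|^{2q}.\tag{3.5}
$$

In Steps 2 and 3 we choose $B^\varepsilon=\varphi+(\text{a function of }z)$, converging locally uniformly to some $B$. The choice is such that, by (3.5), $W^+-B$ has a strict local maximum at $(\bar t,\bar x,0)$.

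By [2, Lemma V.1.6], along a subsequence, $u^\varepsilon-B^\varepsilon$ then attains its maximum over a fixed neighborhood at points $(t_\varepsilon,x_\varepsilon,z_\varepsilon)\to(\bar t,\bar x,0)$. At these points $u^\varepsilon\to u^+(\bar t,\bar x)$ and $D_hu^\varepsilon\le C\min(|h|^2,1)$. Fatou's lemma gives

$$
\limsup\,\sigma(\mathcal Au^\varepsilon-\lambda u^\varepsilon)\le\sigma_0(\mathcal Au^+-\lambda u^+)(\bar t,\bar x).\tag{3.6}
$$

**Step 2** (the case $s<1$). Take $B^\varepsilon=\varphi+MV$ with $M\beta_0=K(2+|\bar p|)$. This choice is admissible because $|G|\le(1+|p|)k(z)$. By (3.3), the last term of (3.2) is at most $CM\delta$, which tends to $0$.

By Lemma 3.2(b), at the maximum points,

$$
D_\zeta u^\varepsilon\le C\min\big(|\zeta|^{\min(q,2)},1\big).
$$

The right side is $\nu$-integrable because $q>\alpha$. Fatou's lemma and Lemma 3.5 yield

$$
\limsup\,\mathcal Iu^\varepsilon\le\int\big[W^+(\bar t,\bar x,\zeta)-u^+(\bar t,\bar x)\big]\nu(d\zeta)\le\mathcal H_s[u^+(\bar t)](\bar x).
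$$

Since $\eta=1$, this and (3.6) give the subsolution inequality.

**Step 3** (the case $s=1$). Now $q=\alpha$, $\eta=\delta$ and $\delta\log(1/\kappa)\to1$. Take $\Gamma$ from Lemma 3.6. Let $\vartheta$ be a smooth cutoff that vanishes near $0$ and equals $1$ for $|y|\ge1$. Put

$$
\Theta(y)=\vartheta(y)\Gamma(y)+M_0\gamma\langle y\rangle^q,\qquad M_0=3\max(1,1/\beta_0),\qquad B^\varepsilon=\varphi+\kappa\Theta(y).
$$

Then $B=\varphi+\Gamma(z)+M_0\gamma|z|^q$. Near $(\bar t,\bar x,0)$, the right side of (3.5) is at most $\varphi+\Gamma+2\gamma|z|^q$, so Step 1 applies.

By $(\mathbf A_\infty)$, we have $c\cdot\nabla\Gamma+H(x,y,\nabla\varphi)\le2\gamma|y|^q$ for $(t,x)$ near $(\bar t,\bar x)$ and $|y|$ large. Together with Lemma 3.2(c), this bounds the last term of (3.2):

$$
\delta\big[c\cdot\nabla\Theta+H(x,y,\nabla\varphi)\big]\le\delta\big(C_\gamma-\gamma\langle y\rangle^q\big).\tag{3.7}
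$$

Write $y_\varepsilon=\kappa^{-1/q}z_\varepsilon$. By maximality and scaling, for a fixed small $\rho>0$,

$$
\delta\,\mathcal Iu^\varepsilon\le\delta\int_{|e|\le\rho\kappa^{-1/q}}D_e\Theta(y_\varepsilon)\,\nu(de)+C_\rho\delta.\tag{3.8}
$$

By Lemma 3.2(a), the right side is bounded. Thus (3.2) and (3.7) imply $\langle y_\varepsilon\rangle^q\le C_\gamma/\delta$.

Split the integral in (3.8) at $R_\varepsilon=\delta^{-2/q}$. The inner part contributes at most $C_\gamma\delta(1+\log R_\varepsilon)$, which tends to $0$. Since $\langle y_\varepsilon\rangle/R_\varepsilon\to0$, we have, uniformly for $|e|\ge R_\varepsilon$,

$$
D_e\Theta(y_\varepsilon)=\tfrac12\big[\Gamma(e)+\Gamma(-e)\big]+(M_0\gamma+o(1))|e|^q .
$$

Moreover, $\delta\log(\rho\kappa^{-1/q}/R_\varepsilon)\to1/\alpha$. Integration in polar coordinates gives

$$
\limsup\,\delta\,\mathcal Iu^\varepsilon\le\frac{C_{m,\alpha}}\alpha\int_{\mathbb S^{m-1}}(\Gamma+M_0\gamma)\,d\omega\le\mathcal H_1[\varphi(\bar t)](\bar x)+C\gamma,
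$$

with $C$ independent of $\gamma$. Combine this with (3.6) and (3.7), and let $\gamma\to0$.

**Step 4** (the initial value). Fix $\bar x$ and $\gamma>0$, and put $N=\|g\|_\infty+K$. Choose $A>2N$ so that $g(x)\le g(\bar x)+\gamma+A|x-\bar x|^2$ for all $x$. Let

$$
B=g(\bar x)+\gamma+A|x-\bar x|^2+MV+\Lambda t,
$$

where $M,\Lambda>2N$ and $M\beta_0\ge K(1+2A)$.

Suppose that $u^\varepsilon-B$ has a positive maximum over $t\in[0,1]$. It is attained at a point with $0<t<1$, $|x-\bar x|<1$ and $V<1$. There $\mathcal Au^\varepsilon$ is bounded above independently of $\varepsilon$ and $\Lambda$. So is $\eta\,\mathcal Iu^\varepsilon$, by Lemma 3.2(b) if $s<1$ and as in (3.8) if $s=1$.

Now (3.2) and (3.3) give $\Lambda\le C(A,M)$. For larger $\Lambda$ we therefore have $u^\varepsilon\le B$. Hence $u^+(0,\bar x)\le g(\bar x)+\gamma$, and $\gamma$ is arbitrary.

**Step 5** (conclusion). Lemma 3.3 gives $u^+\le u^-$. So both functions equal the unique solution $u$ of (2.5). Bounded sets of $y$ shrink to $z=0$, which proves the first assertion. The second follows from Lemma 3.5. ∎

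## 4. The first correction to the averaging principle

In this section $1<s<2$ and $(\mathbf A')$ holds. Thus

$$
\sigma=\delta=1,\qquad\eta=\varepsilon^{s-1},\qquad V=\varepsilon\langle y\rangle^q,\qquad q<\alpha<2q .
$$

We fix a horizon $T$.

### 4.1 The frozen process and the corrector

Let $Y^{x,y}_\tau$ solve $dY=c(x,Y)\,d\tau+d\mathbf L^\alpha_\tau$ with $Y_0=y$, and let $Q^x_\tau$ be its semigroup. By $(\mathbf A_c)$ and Lemma 3.2(c), for $0<\theta<\alpha$,

$$
|Y^{x,y}_\tau-Y^{x,y'}_\tau|\le e^{-\beta\tau}|y-y'|,\qquad\mathbb E\langle Y_\tau^{x,y}\rangle^\theta\le e^{-\beta\theta\tau/2}\langle y\rangle^\theta+C.\tag{4.1}
$$

Consequently there is a unique invariant measure $\mu^x$, and $\sup_x\mu^x(\langle\cdot\rangle^\theta)<\infty$.

We use the gradient estimate of X. Zhang [15, Theorem 1.1]. It concerns SDEs with additive isotropic $\alpha$-stable noise and a $C^1$ drift whose derivative is bounded by $K$. For $p>1$ and $f\in C^1_b$, it states that

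$$
|\nabla Q^x_\tau f|\le C_p\,e^{K\tau}\tau^{-1/\alpha}\big(Q^x_\tau|f|^p\big)^{1/p}.\tag{4.2}
$$

For continuous $f$, put $\|f\|_q=\sup|f|/\langle y\rangle^q$ and $\widetilde Q^x_\tau f=Q^x_\tau f-\mu^x(f)$. Operator norms refer to $\|\cdot\|_q$, and $D_h$ acts on the parameter $x$.

**Lemma 4.1.** *There is $\omega>0$ such that*

$$
\|\widetilde Q^x_\tau\|\le Ce^{-\omega\tau},\qquad\|\widetilde Q^{x+h}_\tau-\widetilde Q^x_\tau\|\le Ce^{-\omega\tau}|h|,\qquad\|D_h\widetilde Q^x_\tau\|\le C|h|^2 .
$$

*In the dual norm, $\|\mu^{x+h}-\mu^x\|\le C|h|$ and $\|D_h\mu^x\|\le C|h|^2$.*

*Proof.* By approximation, it suffices to treat smooth compactly supported $f$ with $\|f\|_q\le1$. Apply (4.2) with $pq<\alpha$ up to time $1$, and apply (4.1) afterwards. This gives

$$
\|\nabla Q^x_\tau f\|_q\le C(1+\tau^{-1/\alpha})e^{-\beta\tau}.\tag{4.3}
$$

In particular, $f_1=Q^x_1f$ satisfies

$$
|f_1(y)-f_1(y')|\le C\min(1,|y-y'|)\,(\langle y\rangle^q+\langle y'\rangle^q).
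$$

By (4.1), for some $\omega_0>0$,

$$
\begin{aligned}
|Q^x_\tau f_1(y)-Q^x_\tau f_1(y')|&\le C\big(e^{-\beta\tau}|y-y'|\big)^{\min(q,1)}+Ce^{-\beta_0\tau}(\langle y\rangle^q+\langle y'\rangle^q)\\
&\le Ce^{-\omega_0\tau}(\langle y\rangle^q+\langle y'\rangle^q).
\end{aligned}
$$

Integrating against $\mu^x(dy')$ proves the first bound.

The other bounds are trivial if $c$ does not depend on $x$, so assume $\alpha>1$. We compare the semigroups by Duhamel's formula, as is customary for Poisson equations with a parameter [10]. With $d_h=c(x+h,\cdot)-c(x,\cdot)$,

$$
Q^{x+h}_\tau f-Q^x_\tau f=\int_0^\tau Q^{x+h}_{\tau-r}\big(d_h\cdot\nabla Q^x_rf\big)\,dr .
$$

We have $|d_h|\le K|h|$, and the right side of (4.3) is integrable on $(0,\infty)$. Hence $\|Q^{x+h}_\tau-Q^x_\tau\|\le C|h|$, uniformly in $\tau$.

Adding the formulas for $h$ and $-h$ gives

$$
2D_hQ^x_\tau f=\int_0^\tau\Big[(Q^{x+h}_{\tau-r}-Q^{x-h}_{\tau-r})(d_h\cdot\nabla Q^x_rf)+Q^{x-h}_{\tau-r}\big((d_h+d_{-h})\cdot\nabla Q^x_rf\big)\Big]dr .
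$$

Since $|d_h+d_{-h}|\le C|h|^2$, this has norm at most $C|h|^2$. Letting $\tau\to\infty$ gives the bounds for $\mu^x$, and hence the third bound.

Finally, $x\mapsto\langle y\rangle^{-q}\widetilde Q^x_\tau f(y)$ is bounded by $Ce^{-\omega_0\tau}$, and its Hessian is bounded by $C$. By interpolation, its gradient is at most $Ce^{-\omega_0\tau/2}$. ∎

It follows that $\bar H$ is globally Lipschitz in $p$, and that $|\bar H|+|\nabla_x\bar H|\le C(1+|p|)$.

**Lemma 4.2.** *Let $F$ be bounded and continuous on $[0,T]\times\mathbb R^n$, and Lipschitz in $x$. The problem*

$$
\partial_t\phi=\mathcal A\phi-\lambda\phi+\bar H(x,\nabla\phi)+F,\qquad\phi(0)=g,\tag{4.4}
$$

*has a unique mild solution with $\phi$ and $\nabla\phi$ bounded and continuous. It is a $C^1$ classical solution, and $\nabla\phi$ is Lipschitz in $x$. The bounds depend on $F$ only through $\|F\|_\infty+\|\nabla_xF\|_\infty$. If $\bar u$ is the solution for $F=0$, then*

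$$
|\phi-\bar u|+|\nabla(\phi-\bar u)|\le C\|F\|_\infty .
$$

*Proof.* We have $\|\nabla P_tf\|_\infty\le Ct^{-1/\alpha_1}\|f\|_\infty$, and this singularity is integrable. A contraction argument and the singular Gronwall inequality give existence, uniqueness and the last estimate.

The quantity $a(t)=\|\nabla\phi(t,\cdot+h)-\nabla\phi(t)\|_\infty$ satisfies

$$
a(t)\le C|h|+C\int_0^t(t-r)^{-1/\alpha_1}\big(|h|+a(r)\big)\,dr .
$$

Hence $a(t)\le C|h|$. It follows that $\mathcal A\phi$ is continuous, so (4.4) holds classically. ∎

Lemma 3.4(c) applies to $\bar u$, and $\min(|z|^q,|z|^{2q})$ is $\nu$-integrable. By Lemma 3.4(b) and dominated convergence, $\mathcal H_s[\bar u]$ is bounded and continuous, and it is uniformly continuous in $x$, uniformly in $t$.

Let $F_\varepsilon$ be its mollification in $x$ at scale $\eta$. Then $F_\varepsilon\to\mathcal H_s[\bar u]$ uniformly, and the Lipschitz constant of $\eta F_\varepsilon$ in $x$ is bounded. Let $\phi^\varepsilon$ solve (4.4) with $F=\eta F_\varepsilon$. By Lemma 4.2,

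$$
|\phi^\varepsilon-\bar u|+|\nabla(\phi^\varepsilon-\bar u)|\le C\eta,\qquad\|\nabla^2\phi^\varepsilon\|_\infty\le C.\tag{4.5}
$$

**Lemma 4.3.** *There is a test function $B_0$ with $B_0(0)=g$ and the following properties.*

*(a) $|B_0-\phi^\varepsilon|+|\nabla_x(B_0-\phi^\varepsilon)|\le CV$.*

*(b) For a constant $C_0$,*

$$
\big|(\partial_t-\mathcal A+\lambda-\varepsilon^{-1}\mathcal L^x)B_0-H(x,y,\nabla_xB_0)-\eta F_\varepsilon\big|\le C_0V^2/\varepsilon .
$$

*(c) If $(t_\varepsilon,x_\varepsilon,z_\varepsilon)\to(t,x,z)$ with $t>0$, then*

$$
B_0(t_\varepsilon,x_\varepsilon,z_\varepsilon)\to\bar u(t,x)+G(x,z,\nabla\bar u(t,x)).
$$

*Proof.* Put $f_0(t,x,y)=H(x,y,\nabla\phi^\varepsilon(t,x))$, and let $f$ be its mollification in $(x,y)$ at scale $\varepsilon$. By $(\mathbf A_q)$ and (4.5),

$$
|f|+|\nabla_xf|\le C\langle y\rangle^q,\qquad|f-f_0|\le CV .
$$

Define $B_0=\phi^\varepsilon+\chi$, where

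$$
\chi(t,x,y)=\int_0^t\widetilde Q^x_{(t-r)/\varepsilon}\big[(P_{t-r}f(r))(x,\cdot)\big](y)\,dr .
$$

For fixed $\varepsilon$, all spatial derivatives of $f$ are $O(\langle y\rangle^q)$. The frozen flow is $C^2$ in $(x,y)$, with deterministic derivative bounds on bounded time intervals. With the bounds on $\mu^x$ in Lemma 4.1, this shows that $\chi$ is a test function and justifies the differentiations below. The first two bounds of Lemma 4.1 give (a).

For (b), write $E(x)=(P_{t-r}f(r))(x,\cdot)$ and $\tau=(t-r)/\varepsilon$. The map $E$ is bounded and Lipschitz with respect to $\|\cdot\|_q$, uniformly in $\varepsilon$. We have the identity

$$
D_h[\widetilde Q^x_\tau E(x)]-\widetilde Q^x_\tau D_hE(x)=(D_h\widetilde Q^x_\tau)E(x)+\tfrac12\sum_\pm(\widetilde Q^{x\pm h}_\tau-\widetilde Q^x_\tau)\big(E(x\pm h)-E(x)\big).
$$

The norm of the right side is at most $C\min(|h|^2,e^{-\omega\tau})$. Its integral against $\nu_1(dh)$ is therefore at most $Ce^{-\omega(1-\alpha_1/2)\tau}$.

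Now differentiate $\chi$ in $t$, and use this bound to commute $\mathcal A$ with $\widetilde Q^x_\tau$. We obtain

$$
(\partial_t-\mathcal A+\lambda-\varepsilon^{-1}\mathcal L^x)\chi=f-\mu^x(f)+O(V)=f_0-\bar H(x,\nabla\phi^\varepsilon)+O(V).
$$

Add the equation for $\phi^\varepsilon$. By (a),

$$
|H(x,y,\nabla_xB_0)-f_0|\le C\langle y\rangle^qV=CV^2/\varepsilon .
$$

Since $V\le V^2/\varepsilon$, this proves (b).

For (c), change variables from $r$ to $\tau$. The integrand becomes $\varepsilon\widetilde Q^{x_\varepsilon}_\tau E(x_\varepsilon)$, which is dominated by $Ce^{-\omega\tau}V$. For fixed $\tau$, we have $\varepsilon\mu^{x_\varepsilon}(E(x_\varepsilon))\to0$ and

$$
\|E(x_\varepsilon)-H(x,\cdot,\nabla\bar u(t,x))\|_q\to0 .
$$

The rescaled frozen process $Z_\tau=\varepsilon^{1/q}Y_\tau$ solves

$$
dZ=c^\varepsilon(x_\varepsilon,Z)\,d\tau+\varepsilon^{1/q}d\mathbf L^\alpha_\tau,\qquad Z_0=z_\varepsilon .
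$$

By Gronwall's inequality, $Z_\tau\to\Phi_\tau z$ almost surely. By (4.1) with $q<\theta<\alpha$, the variables $|Z_\tau|^q$ are uniformly integrable. So the integrand tends to $H_\infty(x,\Phi_\tau z,\nabla\bar u(t,x))$, and dominated convergence proves (c). ∎

### 4.2 Proof of Theorem 2.3

We prove the upper bounds. The lower bounds follow by reversing the signs of the penalties, since Lemma 4.3 is two-sided.

**Step 1** (the inequality at a maximum point). Put $M_1=K/\beta_0$. We have $|u^\varepsilon-B_0|\le C(1+V)$. So we can fix $M$ such that $M\beta_0\ge C_0+1$, and $|u^\varepsilon-B_0|\le MV^2$ wherever $V\ge1$. For $\gamma\in(0,1]$ and $\Lambda\ge0$, let

$$
\Psi=u^\varepsilon-B_0-MV^2-\gamma\eta\Big(\langle x\rangle+M_1V+\frac1{T-t}\Big)-\Lambda\eta t .
$$

Suppose that $\sup\Psi>0$. The supremum is then attained at a point with $0<t<T$, $V<1$ and $u^\varepsilon>B_0$. At this point put

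$$
J=\mathcal I\big(u^\varepsilon-B_0-\gamma\eta M_1V\big).
$$

For $|\zeta|\le1$, the integrand of $J$ is at most $MD_\zeta V^2\le C|\zeta|^{\min(2q,2)}$, by maximality. For $|\zeta|>1$, it is at most $C|\zeta|^q$. This majorant is $\nu$-integrable because $q<\alpha<2q$. In particular, $J\le C$.

We also have the following three bounds at this point. The first uses maximality in $x$ and $\alpha_1>1$, and the other two use Lemma 3.2(c):

$$
\begin{aligned}
\mathcal Au^\varepsilon&\le\mathcal AB_0+C\gamma\eta,\\
\varepsilon^{-1}c\cdot\nabla_y(MV^2)&\le-M\beta_0V^2/\varepsilon+C\varepsilon,\\
H(x,y,\nabla_xB_0+\gamma\eta\nabla\langle x\rangle)+\varepsilon^{-1}\mathcal L^x(\gamma\eta M_1V)&\le H(x,y,\nabla_xB_0)+C\gamma\eta .
\end{aligned}
$$

Insert them in (3.2), apply Lemma 4.3(b), and divide by $\eta$. The result is

$$
\Lambda+\frac{V^2}{\varepsilon\eta}\le J-F_\varepsilon(t,x)+C_1\big(\gamma+\varepsilon^{2-s}\big).\tag{4.6}
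$$

All constants in this step are independent of $\varepsilon$, $\gamma$ and $\Lambda$.

**Step 2** (the rate). The right side of (4.6) is bounded above. Hence $\Psi\le0$ when $\Lambda$ equals a large constant $\Lambda_0$. Let $\gamma\to0$, and combine the result with the corresponding lower bound:

$$
|u^\varepsilon-B_0|\le MV^2+\Lambda_0\eta t.\tag{4.7}
$$

Together with (4.5) and Lemma 4.3(a), this proves (2.6) where $V\le1$. Where $V\ge1$, (2.6) follows from the boundedness of $u^\varepsilon$ and $\bar u$.

In particular $u^\pm=\bar u$, and Lemma 3.5 gives

$$
W^\pm(t,x,z)=S_z[\bar u(t)](x)\qquad\text{for }0<t<T.\tag{4.8}
$$

**Step 3** (the exact source term). Fix $\gamma$, and now take $\Lambda=(C_1+1)\gamma$. Suppose that $\sup\Psi>0$ along a sequence $\varepsilon\to0$, with maximum points $(t_\varepsilon,x_\varepsilon,z_\varepsilon)$. By (4.7),

$$
\gamma\langle x_\varepsilon\rangle+\frac\gamma{T-t_\varepsilon}\le\Lambda_0t_\varepsilon .
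$$

So, along a subsequence, $(t_\varepsilon,x_\varepsilon)\to(t,x)$ with $0<t<T$. By (4.6), $z_\varepsilon\to0$.

By (4.8) and Lemma 4.3(c), for every $\zeta$,

$$
(u^\varepsilon-B_0-\gamma\eta M_1V)(t_\varepsilon,x_\varepsilon,z_\varepsilon+\zeta)\to S_\zeta[\bar u(t)](x)-\bar u(t,x)-G(x,\zeta,\nabla\bar u(t,x)).
$$

The limit vanishes at $\zeta=0$. Fatou's lemma, with the majorant from Step 1, yields

$$
\limsup J\le\mathcal H_s[\bar u(t)](x)=\lim F_\varepsilon(t_\varepsilon,x_\varepsilon).
$$

Then (4.6) gives $\Lambda\le C_1\gamma$, which is a contradiction.

Thus $\Psi\le0$ for all small $\varepsilon$. On compact sets of $(t,x,y)$ with $t<T$, we have $V=O(\varepsilon)=o(\eta)$. Since $\gamma$ is arbitrary, this bound and its lower counterpart give

$$
u^\varepsilon-\phi^\varepsilon=o(\eta)\quad\text{locally uniformly.}\tag{4.9}
$$

**Step 4** (the equation for $w$). Put $w^\varepsilon=(\phi^\varepsilon-\bar u)/\eta$. Then

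$$
w^\varepsilon(t)=\int_0^tP_{t-r}\Big[\frac{\bar H(\cdot,\nabla\bar u+\eta\nabla w^\varepsilon)-\bar H(\cdot,\nabla\bar u)}\eta+F_\varepsilon\Big](r)\,dr .
$$

By (4.5), the bracket is uniformly bounded. The kernels of $P_t$ and $\nabla P_t$ belong to $L^1((0,T)\times\mathbb R^n)$. Hence $w^\varepsilon$ and $\nabla w^\varepsilon$ are bounded and equicontinuous.

Along any subsequence on which they converge locally uniformly, the bracket converges pointwise to the bracket in (2.7), because $\bar H$ is convex and Lipschitz in $p$. So every limit solves (2.7). Since $\bar H'$ is Lipschitz in its last argument, the singular Gronwall inequality gives uniqueness. Therefore $w^\varepsilon\to w$, and (4.9) proves the expansion.

Finally, (2.7) gives $\|\nabla w(t)\|_\infty\le Ct^{1-1/\alpha_1}$. Since $\bar H'(x,p;0)=0$ and $\mathcal H_s[\bar u]$ is bounded and continuous, it follows that $w(t,x)=t\,\mathcal H_s[g](x)+o(t)$. ∎

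## 5. Concluding remarks

A single deterministic control problem, namely (2.1), describes how the heavy tail of the fast variable affects the value function. For $1<s<2$ it determines the first correction to averaging. For $s=1$ only its first-order part survives, and for $s<1$ it generates the limiting dynamics. For drifts of linear growth, the three regimes are $\alpha>1$, $\alpha=1$ and $\alpha<1$. Thus Theorem 2.1 gives, for such drifts, a reduced equation in the range of indices left open in [14].

Several cases are not covered. Unlike [14], we require the data to be bounded in $x$ and $g$ to be independent of $y$. We give no rate in Theorem 2.1. Theorem 2.3 does not treat $s\ge2$, or $\alpha_1\le1$, or $\alpha\le1$ with a fast drift that depends on $x$.

## Appendix A. Proof of Lemma 3.3

Suppose that $(u_1-u_2)(t_0,x_0)>0$. Fix $T>t_0$, and choose $\theta>0$ with $(u_1-u_2)(t_0,x_0)>\theta/(T-t_0)$. Let $N=\sup_{t\le T}|u_1|+\sup_{t\le T}|u_2|$.

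Choose a smooth $\psi\ge0$ with $\psi(0)=0$ and $\psi=N+1$ outside the unit ball. Put $\psi_\rho(x)=\psi(\rho(x-x_0))$. The function

$$
u_1(t,x)-u_2(t',x')-\frac{|x-x'|^2+|t-t'|^2}{2\gamma}-\psi_\rho(x)-\frac\theta{T-t}
$$

attains a positive maximum over $t\in[0,T)$, $t'\in[0,T]$ and $x,x'\in\mathbb R^n$.

For fixed $\rho$, the maximum points stay in a compact set, and $|x-x'|^2/\gamma\to0$ as $\gamma\to0$. Since $u_1(0)\le u_2(0)$, we have $t,t'\in(0,T)$ for small $\gamma$. At these points $u_1>u_2$.

Shifting $x$ and $x'$ by the same vector gives $D_hu_1(t,x)-D_hu_2(t',x')\le D_h\psi_\rho(x)$. The two viscosity inequalities force all terms appearing in them to be finite. Subtracting them gives

$$
\frac\theta{T^2}\le C\rho^{\alpha_1}+\Delta,\tag{A.1}
$$

where $\Delta$ is the difference of the two $\mathcal H_s$ terms.

*The case $s=1$.* The Lipschitz bounds on $G$ give

$$
\Delta\le C\Big(\rho+|x-x'|+\frac{|x-x'|^2}\gamma\Big).
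$$

Letting $\gamma\to0$ and then $\rho\to0$ contradicts (A.1).

*The case $s<1$.* Pair the elements of $\mathcal K(x,z)$ and $\mathcal K(x',z)$ as in Lemma 3.4(b). By maximality,

$$
\big[S_zu_1-u_1\big](t,x)-\big[S_zu_2-u_2\big](t',x')\le(e^{2k}-1)\frac{|x-x'|^2}{2\gamma}+C\rho k+ke^k|x-x'| .
$$

By Lemma 3.4(a), the left side is also at most $2N$. Use the first bound for $|z|\le R$, where it is $\nu$-integrable because $q>\alpha$, and the second for $|z|>R$. This gives

$$
\Delta\le C_R\Big(\rho+|x-x'|+\frac{|x-x'|^2}\gamma\Big)+CR^{-\alpha}.
$$

Letting $\gamma\to0$, then $\rho\to0$, and then $R\to\infty$ contradicts (A.1). ∎
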